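# Finding Adjustment Sets for Generalizing Experiments Is NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The result of a selection-biased experiment can often be carried to a target population by adjusting for suitable covariates. Correa, Tian and Bareinboim (2019) gave a graphical criterion for such covariate sets, and an algorithm stated to list them with polynomial delay. We show that no algorithm has this guarantee unless P = NP. Deciding whether a valid set exists is NP-complete, even with one treatment, one outcome, identical source and target populations, and every covariate available. For $k$ treatments and $d$ post-treatment candidates that affect selection or another treatment, we list all valid sets with delay $2^d\,k!$ times a polynomial. Under the Strong Exponential Time Hypothesis, neither factor can be improved: $2^d$ cannot become $(2-\varepsilon)^d$ even when $k=1$, and $k!$ cannot become $(k!)^{1-\varepsilon}$ even if any constant base is allowed in place of 2.

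## 1. Introduction

A randomized trial describes the people who enter and complete it, while decisions concern some other population. A common remedy is to estimate the effect within strata of covariates $\mathbf Z$ and to weight the strata by their frequencies in that population:

$$P^*_{\mathbf x}(\mathbf y)=\sum_{\mathbf z}P_{\mathbf x}(\mathbf y\mid \mathbf z,S{=}1)\,P^*(\mathbf z). \tag{1}$$

Here $S=1$ marks inclusion in the sample, and a star marks the target population.

Correa, Tian and Bareinboim (2019), henceforth CTB, introduced the *st-adjustment criterion* to decide from a causal diagram whether Eq. (1) holds. They observed that descendants of the treatment may be needed in $\mathbf Z$. Such covariates raise a difficulty, because the weights $P^*(\mathbf z)$ come from a population in which treatment is not randomized.

**Example 1.** *A drug $X$ affects recovery $Y$. Its blood concentration $A$ causes a side effect $M$, which leads to dropout. The side effect shares one latent cause with a trait $L$ that influences prescribing outside the trial, and another with a prognostic factor $R$:*

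$$X\to Y,\qquad X\to A\to M\to S,\qquad X\leftarrow L\leftrightarrow M\leftrightarrow R\to Y .$$

*Eq. (1) holds for $\{R\}$ and for $\{L,A,M\}$. It fails for $\{A,M\}$, although this set separates the outcome from dropout. The analyst must adjust on the outcome side of $M$ or on its treatment side.*

We show that choices of this kind can constrain one another enough to encode hard problems. This contrasts with ordinary adjustment for confounding, where testing one canonical set settles existence (van der Zander et al., 2019). Our contributions are:

1. **Hardness for a Single Treatment.** Deciding whether some set satisfies Eq. (1) is NP-complete. Unless P = NP, no algorithm achieves the polynomial delay stated in CTB's Thm. 6. Their own algorithm has exponential delay unconditionally.
2. **A Factorial Barrier for Multiple Treatments.** Under the Strong Exponential Time Hypothesis (SETH), existence cannot be decided in time $(k!)^{1-\varepsilon}$ times a polynomial, where $k$ is the number of treatments.
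3. **A Matching Algorithm.** We list all valid sets with delay $2^d\,k!$ times a polynomial, where $d$ counts the post-treatment candidates that affect selection or a treatment. Under SETH, the base 2 and the exponent of $k!$ are each optimal.

All proofs are in the appendix.

## 2. Preliminaries and Related Work

**Selection Diagrams.** A causal diagram $\mathcal G$ over variables $\mathbf V$ has acyclic directed edges, and bidirected edges for latent common causes (Pearl, 2000). A selection diagram $\mathcal D$ adds a childless selection node $S$ and parentless nodes $\mathbf T$, which point to the mechanisms that may differ between source and target. As usual, a compatible model may ignore some of the arguments that the diagram allows.

The treatments $\mathbf X$, outcomes $\mathbf Y$ and candidate covariates $\mathbf W$ are disjoint subsets of $\mathbf V$. The sets $An(\cdot)$ and $De(\cdot)$ of ancestors and descendants include their argument. A covariate is *post-treatment* if it lies in $De(\mathbf X)$, and *pre-treatment* otherwise. The graph $\mathcal G_{\overline{\mathbf C}}$ omits all edges with an arrowhead at $\mathbf C$.

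**Generalization Adjustment.** We distinguish the correctness of Eq. (1) from the graphical test for it.

**Definition 1** (Valid Set). *A set $\mathbf Z\subseteq\mathbf V\setminus(\mathbf X\cup\mathbf Y)$ is valid if Eq. (1) holds in every pair of finite-valued source and target models that is compatible with $\mathcal D$ and has strictly positive distributions.*

**Definition 2** (st-adjustment; CTB, Defs. 5 and 6). *The set $\mathbf Z$ satisfies st-adjustment if two conditions hold. First, $\mathbf Z$ can be ordered, with its pre-treatment members first, so that each post-treatment member $v$ and its set $\mathbf Q$ of predecessors satisfy at least one of*

$$(v\perp\!\!\!\perp \mathbf Y\mid \mathbf Q,\mathbf X)_{\mathcal G_{\overline{\mathbf X}}}, \tag{2}$$

$$(v\perp\!\!\!\perp \mathbf X\mid \mathbf Q)_{\mathcal G_{\overline{\mathbf X\setminus An(\mathbf Q)}}}. \tag{3}$$

*Second,*

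$$(\mathbf Y\perp\!\!\!\perp \mathbf T,S\mid \mathbf Z,\mathbf X)_{\mathcal D_{\overline{\mathbf X}}}. \tag{4}$$

We use one result of CTB, the sufficiency half of their Thm. 3: *every set satisfying st-adjustment is valid.*

**The Search Problem.** The problem ADJUST asks, given $\mathcal D,\mathbf X,\mathbf Y,\mathbf W$, whether some $\mathbf Z\subseteq\mathbf W$ is valid. Let $\mathcal D$ have $n$ nodes and $m$ edges, and put

$$k=|\mathbf X|,\qquad d=\bigl|\mathbf W\cap De(\mathbf X)\cap An(\mathbf X\cup\{S\})\bigr| .$$

The *delay* of a listing algorithm is the longest time it runs without producing an output or halting.

**Complexity Assumptions.** SETH states that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\varepsilon)N})$ (Impagliazzo and Paturi, 2001).

SET SPLITTING asks whether $\{1,\dots,N\}$ has a two-colouring under which no member of a given family of nonempty subsets is monochromatic. It is NP-complete (Lovász, 1973). Under SETH, for every $\varepsilon>0$ there is a $q$ such that instances with sets of size at most $q$ cannot be solved in time $O(2^{(1-\varepsilon)N})$ (Cygan et al., 2016).

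**Related Work.** Adjustment for confounding has a complete criterion (Shpitser et al., 2010), linear-time search and polynomial-delay listing (van der Zander et al., 2019). Front-door sets can also be listed with polynomial delay (Jeong et al., 2022).

Hardness is known for finding a conditioning set for a given instrument (van der Zander et al., 2015) and for certain instrumental sets (Kumor et al., 2019). Kim et al. (2026) prove that deciding whether a uniformly variance-optimal adjustment set exists is coNP-complete, in a setting where valid sets are easy to find. We know of no earlier lower bound for st-adjustment.

We borrow three techniques. Our listing algorithm uses the standard backtracking scheme also used by CTB. Its forcing step is modelled on the nearest separators of van der Zander et al. (2015). Our factorial bound passes through Permutation SAT and uses the marker encoding of Casares et al. (2024). They excluded time $2^{o(k\log k)}$ for that problem on $k$ elements under the Exponential Time Hypothesis; see also Kim and Gonçalves (2013).

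## 3. Characterizing Valid Sets through Walks

We first restate Def. 2 without an order on the covariates. A *walk* may repeat nodes and edges. It is *$\mathbf Z$-open* if each interior occurrence of a node lies in $\mathbf Z$ exactly when that occurrence is a collider. Two nodes outside $\mathbf Z$ are d-connected given $\mathbf Z$ if and only if a $\mathbf Z$-open walk joins them (Shachter, 1998; van der Zander et al., 2019).

A walk is *proper* if its interior avoids $\mathbf X\cup\mathbf T\cup\{S\}$. A *mediator* is an interior node of a proper directed path from $\mathbf X$ to $\mathbf Y$.

**Definition 3** (Precedence Graph). *The digraph $\Gamma(\mathbf Z)$ has vertex set $\mathbf X$. It has an arc $X'\Rightarrow X$ if some proper $\mathbf Z$-open walk from $X$ to $\mathbf Y$ has a collider in $De(X')$. Loops are allowed and count as cycles.*

**Theorem 1.** *The following are equivalent:*

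- *(a) $\mathbf Z$ is valid.*
- *(b) $\mathbf Z$ satisfies st-adjustment.*
- *(c) All of the following hold:*
  - *(C1) $\mathbf Z$ contains no mediator;*
  - *(C2) no proper $\mathbf Z$-open walk joins $\mathbf Y$ to $\mathbf T\cup\{S\}$;*
  - *(C3) $\Gamma(\mathbf Z)$ is acyclic.*

*These conditions can be tested in time $O(kn(n+m))$.*

For one treatment, (C3) says that no proper open walk from treatment to outcome has a post-treatment collider.

The equivalence of (a) and (b) is CTB's Thm. 3. Their necessity argument does not exclude cancellation in the sum over strata, so we prove that direction with explicit models. It follows that tolerating a bounded worst-case error admits no further sets, as long as the ranges of the variables are unrestricted.

**Corollary 1.** *If $\mathbf Z$ is invalid, then for every $\delta>0$ there are compatible models and a value $\mathbf x$ for which the two sides of Eq. (1) are at total variation distance at least $1-\delta$.*

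CTB also give a *singleton criterion* for $k=1$ (their Def. 4). Let $\mathbf Z_p$ consist of the post-treatment members of $\mathbf Z$ that are d-connected to $\mathbf Y$ in $\mathcal G_{\overline X}$, given $X$ and the pre-treatment members. The criterion requires Eq. (4) and $(\mathbf Z_p\perp\!\!\!\perp X\mid\mathbf Z\setminus\mathbf Z_p)$. It implies Def. 2, by placing $\mathbf Z_p$ last. The converse, asserted in their Lemma 1, fails.

**Example 2.** *Take $X\to A_1\to B_1\to A_2\to B_2$, $X\to A_2$, $X\to Y$, and $S\leftarrow B_i\leftrightarrow Y$ for $i=1,2$. The order $A_1,B_1,A_2,B_2$ passes tests (2), (3), (2), (3), and Eq. (4) holds. However, $A_2$ lies in $\mathbf Z_p$ and is a child of $X$, so the singleton criterion rejects this valid set.*

The lower bound of the next section holds for both criteria.

## 4. Searching with a Single Treatment

CTB's algorithm *ListGAdjSets* keeps exploring a branch while Eq. (4) can still be met in it. Such a branch need not contain a valid set.

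**Proposition 1.** *Consider the diagram with edges $X\to Y$, $X\to B\to S$, $B\leftrightarrow Y$ and $C_i\to Y$ for $i=1,\dots,r$, with every covariate a candidate. No set is valid, and ListGAdjSets makes at least $2^r$ recursive calls before halting.*

To show that better pruning cannot remove the problem, we use the following gadget.

**Definition 4** (Guard). *A guard between nodes $u$ and $v$ on a nonempty set $\{C_1,\dots,C_r\}$ consists of new nodes $O_1,\dots,O_r$, the path $u\leftrightarrow O_1\leftrightarrow\cdots\leftrightarrow O_r\leftrightarrow v$, and the edges $O_t\to C_t$.*

If all the $C_t$ lie in $\mathbf Z$, the guard is *open*: it provides a $\mathbf Z$-open walk between $u$ and $v$ with arrowheads at both ends. The walk passes straight through $O_t$ when $O_t\in\mathbf Z$, and otherwise takes the detour $O_t\to C_t\leftarrow O_t$.

Given a SET SPLITTING instance $\mathcal F$ on $\{1,\dots,N\}$, define the diagram $\mathcal D_{\mathcal F}$ as follows.

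- Start with $X\to Y$, $X\to A\to B\to S$ and $B\leftrightarrow Y$.
- For each $i$, add the structure of Example 1: $A\to M_i\to S$ and $X\leftarrow L_i\leftrightarrow M_i\leftrightarrow R_i\to Y$.
- For each $F\in\mathcal F$, add a guard between $A$ and $Y$ on $\{L_i:i\in F\}$, and a guard between $X$ and $B$ on $\{R_i:i\in F\}$.

Every variable in $\mathbf V\setminus\{X,Y\}$ is a candidate, so $d=N+2$. A valid set must contain $L_i$ or $R_i$ for each $i$, and the guards forbid making the same choice throughout any $F$.

**Lemma 1.** *If $\mathcal D_{\mathcal F}$ has a valid set, then $\mathcal F$ can be split. If $\mathcal F$ can be split, then $\mathcal D_{\mathcal F}$ has a valid set that also satisfies the singleton criterion.*

**Theorem 2** (Single Treatment). *ADJUST is NP-complete, even when $|\mathbf X|=|\mathbf Y|=1$, $\mathbf T=\emptyset$ and $\mathbf W=\mathbf V\setminus(\mathbf X\cup\mathbf Y)$. Under SETH, these instances cannot be decided in time $(2-\varepsilon)^d\,n^{O(1)}$ for any $\varepsilon\in(0,1)$. Both statements also hold with the singleton criterion in place of validity.*

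**Corollary 2.** *Unless P = NP, the valid sets cannot be listed with polynomial delay, or even in total time polynomial in the combined size of input and output.*

## 5. Searching with Multiple Treatments

With several treatments, a valid set must also be consistent with some order on them, by (C3). We show that this order can be constrained by an arbitrary formula.

A *permutation formula* $\Phi$ on $\{1,\dots,p\}$ is a conjunction of clauses. Each clause is a nonempty disjunction of comparisons $i\prec j$ with $i\ne j$. The formula is satisfiable if some linear order satisfies every clause. Define $\mathcal D_\Phi$, with treatments $X_0,\dots,X_p$, as follows.

- For $0\le i\le p$, add $X_i\to Y$, $X_i\to A_i\to B_i\to S$ and $B_i\leftrightarrow Y$.
- For distinct $i,j\ge1$, add $B_i\leftrightarrow C_{ij}\to X_j$.
- For each clause, add a guard between $A_0$ and $Y$ on $\{C_{ij}: i\prec j\text{ occurs in the clause}\}$.

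Every covariate is a candidate, so $k=p+1$ and $d=2k$. Omitting $C_{ij}$ forces $X_i$ to precede $X_j$, and each guard forces at least one omission.

**Lemma 2.** *$\mathcal D_\Phi$ has a valid set if and only if $\Phi$ is satisfiable.*

**Theorem 3** (Multiple Treatments). *Under SETH, ADJUST cannot be decided in time $c^d\,(k!)^{1-\varepsilon}\,n^{O(1)}$ for any constants $c\ge1$ and $\varepsilon\in(0,1)$. This holds even when $|\mathbf Y|=1$, $\mathbf T=\emptyset$, every covariate is a candidate, and $d=2k$.*

## 6. Listing All Valid Sets

The reductions exploit two kinds of choice: a side for each post-treatment covariate, and an order on the treatments. We now show that once these are fixed, the rest of the search is forced.

By (C1), we may delete the mediators from $\mathbf W$. Let $\mathbf H=An(\mathbf X\cup\mathbf Y\cup\{S\})$. The basic task is to find a valid $\mathbf Z$ with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$, for given $\mathbf I\subseteq\mathbf R\subseteq\mathbf W\cap\mathbf H$.

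**Definition 5** (Plan and Violation). *A plan numbers the treatments $X_1,\dots,X_k$. This gives each post-treatment node a stage $s(v)=\max\{j:v\in De(X_j)\}$. The plan also assigns to each post-treatment $v\in\mathbf R$ a side, which is either $\mathbf Y$ or $\{X_1,\dots,X_{s(v)}\}$.*

*A violation for $\mathbf Z\subseteq\mathbf R$ is a proper $\mathbf Z$-open walk that either*

- *(i) goes from $\mathbf Y$ to $\mathbf T\cup\{S\}$, or*
- *(ii) goes from the side of a post-treatment $v\in\mathbf Z$ to $v$, and ends with an arrowhead at $v$.*

Let $cl(\mathbf Z)$ consist of the members of $\mathbf R$ that have a directed path to $\mathbf Z\cup\{S\}$ avoiding $\mathbf X$, where paths of length zero count. Call $\mathbf Z$ *closed* if $cl(\mathbf Z)=\mathbf Z$.

**Lemma 3.** *A set $\mathbf Z\subseteq\mathbf R$ is valid if and only if it has no violation under some plan.*

**Lemma 4.** *If $\mathbf Z\subseteq\mathbf R$ is valid, so is $cl(\mathbf Z)$.*

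**Lemma 5.** *Fix a plan. Let $\mathbf Z\subseteq\mathbf Z^*\subseteq\mathbf R$ be closed sets, and suppose $\mathbf Z^*$ has no violation. Then every violation for $\mathbf Z$ has a non-collider in $\mathbf R$, and the last such non-collider lies in $\mathbf Z^*\setminus\mathbf Z$.*

**Algorithm 1** FindSet$(\mathbf I,\mathbf R)$

```
1: for each plan do
2:     Z ← cl(I)
3:     while Z has a violation ω do
4:         if ω has no non-collider in R, go to the next plan
5:         u ← the last non-collider of ω that lies in R
6:         Z ← cl(Z ∪ {u})
7:     return Z
8: return failure
```

Backtracking with this routine never enters a branch without a valid set.

**Theorem 4.** *All valid subsets of $\mathbf W$ can be listed, without repetition, with delay $O\bigl(2^d\,k!\cdot k\,n^2(n+m)\bigr)$.*

For one treatment the delay is $O(2^d n^2(n+m))$. If that treatment does not affect selection, as when selection occurs only at enrolment, then $d=0$ and the delay is polynomial.

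## 7. Conclusions

Checking a proposed set for Eq. (1) takes polynomial time, but deciding whether any set works is NP-complete (Thms. 1, 2). The search reduces to choosing sides for $d$ post-treatment covariates and an order for $k$ treatments (Thm. 4). Under SETH, exhaustive search is essentially optimal for each of these choices (Thms. 2, 3). These are worst-case bounds for the adjustment formula (1), and they make no claim about identification by other formulas.

## A. Appendix: Proofs in Section 3

Colliders and non-colliders always mean interior occurrences. We use three facts about walks.

- **(W1)** From any non-collider, one can follow the walk along directed edges, in their direction, to a collider or an endpoint.
- **(W2)** Test (2) fails exactly when a proper $\mathbf Q$-open walk joins $v$ to $\mathbf Y$. Likewise, Eq. (4) is equivalent to (C2).
- **(W3)** If test (3) fails, there is a proper $\mathbf Q$-open walk from a treatment $X$ to $v$ such that the walk begins with $X\to$, or $X\in An(\mathbf Q)$.

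Fact (W1) holds because every non-collider has an outgoing directed edge on the walk. For (W2), conditioned treatments with no incoming edges cannot be interior to an open walk, and a walk from $\mathbf Y$ can be cut at its first node in $\mathbf T\cup\{S\}$. For (W3), keep the part of a connecting walk that starts at its last treatment.

### A.1. Proof for Theorem 1

The implication (b)⇒(a) is CTB's sufficiency result. We prove (c)⇒(b) and (a)⇒(c).

**(c)⇒(b).** Number the treatments so that every arc of $\Gamma(\mathbf Z)$ goes from a smaller to a larger index. Define stages as in Def. 5, with stage 0 for pre-treatment nodes. Sort $\mathbf Z$ by stage, breaking ties topologically. Stages never decrease along directed edges, so this order is topological, and it puts the pre-treatment members first.

Suppose a post-treatment $v\in\mathbf Z$ with predecessors $\mathbf Q$ fails both tests. Take a walk from some $X_j$ to $v$ as in (W3), and a walk from $v$ to $\mathbf Y$ as in (W2). Shorten them so that each contains $v$ only once, and let $\omega$ be their concatenation. It is proper, and its colliders lie in $\mathbf Q\cup\{v\}$.

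We have $X_j\in An(\mathbf Q\cup\{v\})$. Indeed, either $X_j\in An(\mathbf Q)$, or the first walk begins with $X_j\to$ and leads along directed edges to a collider or to $v$. Hence $j\le s(v)$.

Suppose a non-collider $u$ of $\omega$ lies in $\mathbf Z$. Then $u\notin\mathbf Q$, so $u$ equals or follows $v$ in the order, and $u$ is post-treatment. By (W1), there are two possibilities.

- The node $u$ is a strict ancestor of a collider or of $X_j$. Then it is a strict ancestor of a member of $\mathbf Q\cup\{v\}$, contrary to the topological order.
- The node $u$ has a directed path to $\mathbf Y$ avoiding $\mathbf X$. Then it is a mediator, contrary to (C1).

So $\omega$ is $\mathbf Z$-open, and $v$ is a collider on it. This gives an arc $X_{s(v)}\Rightarrow X_j$, contradicting $j\le s(v)$. Finally, Eq. (4) follows from (C2).

**(a)⇒(c).** We assume that (c) fails and construct a counterexample to Eq. (1) at $\mathbf x=\mathbf 0$. Three conventions simplify the construction.

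*Copies.* We treat the different occurrences of a node on the chosen walks as separate binary variables, unless we explicitly identify them. Each variable of $\mathcal D$ is then the tuple of its copies, or a constant if it has none. If $S$ has no copy, we set $S=1$. This gives models compatible with $\mathcal D$. Intervening or conditioning on a variable acts on all its copies. By marginalization, it suffices to refute Eq. (1) for some of the outcome copies.

*Positivity.* In each construction, $P^*(\mathbf z)>0$ implies $P_{\mathbf 0}(\mathbf z,S{=}1)>0$. Replace the output of each mechanism, independently with probability $\varepsilon$, by a uniform value. The distributions become strictly positive, and both sides of Eq. (1) converge to their unperturbed values as $\varepsilon\to0$. A discrepancy therefore survives.

*Segments.* The colliders cut a proper open walk into collider-free segments whose interiors avoid $\mathbf Z\cup\mathbf X$. Each segment has a source, either a node or the latent variable of a bidirected edge, from which its edges point away. A segment *carries* a bit if its source generates the bit and its other interior nodes copy it. The bit is then available at both ends. Random bits are independent unless stated otherwise.

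*Case 1: $\mathbf Z$ contains a mediator.* Take a proper directed path through it from a treatment $X$ to an outcome $Y$. Let the natural value of $X$ be 1. The next node equals $X\oplus\xi$ with $\xi\sim\mathrm{Ber}(1/4)$, and later nodes copy their parent. The formula gives probability $3/4$ to $Y=1$, while the true value is $1/4$.

*Case 2: some proper open walk to an outcome $Y$ starts in $\mathbf T\cup\{S\}$, or starts with an edge $X\to$ out of a treatment and has a collider.* Let its segments carry $U_0,\dots,U_r$. Each collider is the XOR of its two adjacent bits, and $Y=U_r$. We make $U_0$ equal to 0 in the selected experimental sample and fair in the target population:

- If the walk starts at $X$, let $X$ be naturally fair and put $U_0=X$.
- If it starts in $\mathbf T$, let the next node generate $U_0$ differently in the two domains.
- If it starts at $S$, let $U_0$ be fair and put $S=1-U_0$.

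If $r=0$, the formula gives probability 0 to $Y=1$, while the true value is $1/2$. If $r\ge1$, let $U_1,\dots,U_r\sim\mathrm{Ber}(1/3)$. In the experimental sample the colliders take all joint values, and $Y$ is their parity. In the target population this parity is $U_0\oplus U_r$, which is fair. The formula gives $1/2$, while the true value is $1/3$.

*Case 3: Case 2 does not apply, and $\Gamma(\mathbf Z)$ has a cycle $X_1\Rightarrow\cdots\Rightarrow X_\ell\Rightarrow X_1$.* Read indices modulo $\ell$. For each $i$ there is a proper open walk $\omega_i$ from $X_{i+1}$ to an outcome copy $Y_i$. It has a collider $C_i$ that is reached from $X_i$ by a directed path $\rho_i$. Identify the ends of $\rho_i$ with the start of $\omega_{i-1}$ and with this occurrence of $C_i$.

Since Case 2 does not apply, $\omega_i$ has an arrowhead at $X_{i+1}$. Moreover, $\rho_i$ has a member of $\mathbf Z$ strictly between its last treatment and $C_i$. Otherwise that part of $\rho_i$, followed by the rest of $\omega_i$, would fall under Case 2. Let $A_i$ be the last such member.

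Define the same model in both domains, with fresh bits for each $i$.

- The segments of $\omega_i$ before $C_i$ carry $U_0,\dots,U_a$, and those after it carry $E_0,\dots,E_b$. The bits $U_0$ and $E_b$ are $\mathrm{Ber}(1/3)$, and the others are fair.
- Set $X_{i+1}=U_0$ and $Y_i=E_b$. Each collider other than $C_i$ is the XOR of its two adjacent bits.
- Each interior node of $\rho_i$ copies its parent, except that members of $\mathbf Z$ flip the value with probability $1/4$.
- Set $C_i=E_0\vee(A_i\wedge U_a)$.

Under $do(\mathbf 0)$, the interior members of $\mathbf Z$ on the paths $\rho_i$ take all joint values, independently of the carried bits. This gives the support condition needed for positivity. The $\ell$ structures are also independent under $do(\mathbf 0)$. So $f=\prod_i(Y_i-\tfrac13)$ has true mean 0, and

$$\mathbb E_{\mathbf 0}[f\mid\mathbf Z]=\prod_i g_i,\qquad g_i=\mathbb E_{\mathbf 0}\bigl[Y_i-\tfrac13\mid A_i,\text{ the colliders of }\omega_i\bigr].$$

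Let $h_i(\alpha,u)$ be the mean of $g_i$ when $A_i$ is held at $\alpha$, the bit $U_0$ of $\omega_i$ is held at $u$, and its other bits are random.

If $\alpha=0$, then $g_i$ depends only on the bits $E_0,\dots,E_b$ and has mean zero, so $h_i(0,u)=0$. Since $Y_i$ and $A_i$ are independent under $do(\mathbf 0)$, we also have $\frac13h_i(1,1)+\frac23h_i(1,0)=0$. Therefore

$$h_i(\alpha,u)=\tfrac32\,h_i(1,1)\,\alpha\,(u-\tfrac13).$$

In the target population the pairs $(X_i,A_i)$ are independent of one another and of all carried bits other than the bits $U_0$. The mean of $f$ given by the formula is thus

$$\mathbb E^*\Bigl[\prod_i h_i(A_i,X_{i+1})\Bigr]=\prod_i\tfrac32\,h_i(1,1)\,\mathrm{Cov}^*(A_i,X_i). \tag{5}$$

Each covariance is positive, because each noisy copy along $\rho_i$ multiplies it by $1/2$. It remains to show that $h_i(1,1)>0$.

Let $\eta$ be the probability of $U_a=1$ given the colliders before $C_i$. Let $e$ be the probability of $E_0=1$ given those after $C_i$. Each equals $1/3$ when the corresponding colliders have even parity, and $2/3$ when they have odd parity.

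When $A_i=1$, Bayes' rule gives $C_i\,e/(e+(1-e)\eta)$ as the experimental probability of $E_0=1$ given all the colliders. Subtracting $e$ and averaging over $E_0$ gives

$$e(1-e)\,\frac{U_a-\eta}{e+(1-e)\eta},\qquad\text{where } e(1-e)=\tfrac29 .$$

Let $\phi(e)$ be the mean of the fraction given $U_0=1$.

- If $a=0$, then $(U_a,\eta)=(1,\frac13)$, so $\phi(e)=\frac{2}{1+2e}$.
- If $a\ge1$, then $(U_a,\eta)$ is $(1,\frac13)$ or $(0,\frac23)$ with equal probability, so $\phi(e)=\frac1{1+2e}-\frac1{2+e}$.

In both cases $\phi(\frac13)>\phi(\frac23)>0$. Finally, $Y_i-\frac13$ equals $E_0-e$ when $e=\frac13$, and equals $-(E_0-e)$ when $e=\frac23$. If $b=0$, only the first value of $e$ occurs. Otherwise the two values are equally likely. Hence

$$h_i(1,1)=\begin{cases}\frac29\,\phi(\frac13)&\text{if } b=0,\\[2pt] \frac19\bigl(\phi(\frac13)-\phi(\frac23)\bigr)&\text{if } b\ge1.\end{cases}$$

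So (5) is positive while the true mean is zero, and $\mathbf Z$ is invalid. The three cases cover every failure of (c).

**Running time.** A search over pairs (node, whether it was entered by an arrowhead) finds the ends of all proper open walks from a given set in time $O(n+m)$. A node $v\in\mathbf Z$ is a collider on a proper open walk from $X$ to $\mathbf Y$ exactly when it is reached by an arrowhead from both. So $k+1$ such searches, the descendant sets of the treatments, and $O(k^2n)$ further steps determine (C2) and $\Gamma(\mathbf Z)$. The mediators can be found in linear time. ∎

### A.2. Proof for Corollary 1

Take $t$ independent replicas of a counterexample. Let each variable be the tuple of its replicas, and let $S$ be the conjunction of the replicated selection indicators. The two sides of Eq. (1) become the $t$-fold products of two distinct distributions. Their total variation distance tends to 1 by the law of large numbers. ∎

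## B. Appendix: Proofs in Section 4

To verify d-separations we use ordinary paths. Call a node *irrelevant* to a test if, in the graph of that test, it is not an ancestor of an endpoint or of a conditioned node. A d-connecting path has the following properties.

- **(P1)** It contains no irrelevant node.
- **(P2)** It cannot pass through a conditioned node that has only one bidirected edge and whose parents are all conditioned. That node would have to be a collider, so one of its parents would be a conditioned non-collider.
- **(P3)** Call a guard *broken* if each of its nodes $O_t$ is conditioned or irrelevant, and at least one is irrelevant. The path cannot enter a broken guard from either end. Conditioned guard nodes must be colliders, so the path would have to follow the guard to an irrelevant node.

### B.1. Proof for Proposition 1

Condition (C2) forces $B\in\mathbf Z$, and then $X\to B\leftrightarrow Y$ violates (C3). So no set is valid.

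Line 8 of CTB's Alg. 2 branches first on non-descendants of $X$, which here are the $C_i$. Throughout these branchings $B$ remains available, and every set containing $B$ separates $S$ from $Y$. The test in their line 4 therefore always succeeds, and all $2^r$ subsets of $\{C_1,\dots,C_r\}$ are visited. ∎

### B.2. Proof for Lemma 1

Let $\mathbf Z$ be valid, and apply Thm. 1. The walk $S\leftarrow B\leftrightarrow Y$ forces $B\in\mathbf Z$. The walk $X\to A\to B\leftrightarrow Y$ then forces $A\in\mathbf Z$, since otherwise $\Gamma(\mathbf Z)$ has a loop.

If $R_i\notin\mathbf Z$, the walk $S\leftarrow M_i\leftrightarrow R_i\to Y$ forces $M_i\in\mathbf Z$. The walk $X\leftarrow L_i\leftrightarrow M_i\leftrightarrow R_i\to Y$ then forces $L_i\in\mathbf Z$. Colour $i$ *left* if $L_i\in\mathbf Z$, and *right* otherwise. Thus $R_i\in\mathbf Z$ for every right $i$.

If some $F$ is entirely left, its guard between $A$ and $Y$ is open. Prefixing $X\to A$ gives a proper open walk with collider $A$. If $F$ is entirely right, its guard between $X$ and $B$ is open. Appending $B\leftrightarrow Y$ gives a proper open walk with collider $B$. Either walk creates a loop in $\Gamma(\mathbf Z)$, so the colouring splits $\mathcal F$.

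Conversely, take a splitting. Let $\mathbf Z_0$ consist of $L_i$ for left $i$, $R_i$ for right $i$, and all parents of these nodes. Its members are pre-treatment. Put

$$\mathbf Z_1=\{B\}\cup\{M_i:i\text{ left}\},\qquad \mathbf Z=\mathbf Z_0\cup\{A\}\cup\mathbf Z_1 .$$

We check three separations.

1. $(A\perp\!\!\!\perp Y\mid\mathbf Z_0,X)_{\mathcal G_{\overline X}}$. A path from $A$ is blocked at $X$, and $B$ and the $M_i$ are irrelevant. The $L_i$ have no children in this graph, so the parents of $L_i$ are irrelevant for right $i$. Every $F$ has a right element, so all guards at $A$ are broken.

2. $(\mathbf Z_1\perp\!\!\!\perp X\mid\mathbf Z_0,A)_{\mathcal G}$. Here $Y$ is irrelevant, as are $R_i$ and its parents for left $i$. A path that starts from $\mathbf Z_1$ through the parent $A$ is blocked there. Every $F$ has a left element, so all guards at $B$ are broken. A path from a left $M_i$ cannot use $R_i$, by (P1), or $L_i$, by (P2).

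3. $(S\perp\!\!\!\perp Y\mid\mathbf Z,X)_{\mathcal D_{\overline X}}$. A path from $S$ must first visit a right $M_i$, because the other parents of $S$ are conditioned. From there it is blocked at $A$. It cannot use the irrelevant node $L_i$, and it cannot pass through $R_i$, by (P2).

By these separations and the weak union property of d-separation, the order $\mathbf Z_0,A,\mathbf Z_1$ satisfies Def. 2. So $\mathbf Z$ is valid.

The first separation, together with the open paths $B\leftrightarrow Y$ and $M_i\leftrightarrow R_i\to Y$ for left $i$, shows that $\mathbf Z_p=\mathbf Z_1$. The other two separations are then exactly the singleton criterion. ∎

### B.3. Proof for Theorem 2 and Corollary 2

Validity can be tested in polynomial time by Thm. 1, and the singleton criterion by d-separation tests. So both existence problems are in NP. The diagram $\mathcal D_{\mathcal F}$ has size linear in that of the instance, so Lemma 1 gives NP-hardness for both.

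If all sets in $\mathcal F$ have size at most $q$, then $n=N^{O(q)}$ and $d=N+2$. An algorithm with running time $(2-\varepsilon)^d n^{O(1)}$ would solve these instances in time $O((2-\varepsilon/2)^N)$ for every fixed $q$. This contradicts SETH by the result of Cygan et al. (2016).

For the corollary, suppose a listing algorithm runs in time polynomial in its input and output. Run it for the time allowed when the output is empty. There is no valid set exactly when it halts within that time without output. This decides ADJUST in polynomial time. ∎

## C. Appendix: Proofs in Section 5

### C.1. Proof for Lemma 2

Let $\mathbf Z$ be valid. As in Lemma 1, every $B_i$ and every $A_i$ lies in $\mathbf Z$. If $C_{ij}\notin\mathbf Z$, the walk $X_j\leftarrow C_{ij}\leftrightarrow B_i\leftrightarrow Y$ gives the arc $X_i\Rightarrow X_j$.

Each clause contains a comparison $i\prec j$ with $C_{ij}\notin\mathbf Z$. Otherwise its guard is open, and prefixing $X_0\to A_0$ gives a loop at $X_0$. Any topological order of $\Gamma(\mathbf Z)$ therefore satisfies $\Phi$.

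Conversely, rename the elements so that $1\prec2\prec\cdots\prec p$ satisfies $\Phi$. Let $\mathbf Z_0$ consist of the $C_{ij}$ with $i>j$ and all their parents. These nodes are pre-treatment. We verify Def. 2 for the ordered set

$$\mathbf Z_0,\ A_0,\ B_0,\ A_1,\ B_1,\ \dots,\ A_p,\ B_p .$$

*Each $A_i$ passes test (2).* A path from $A_i$ is blocked at $X_i$, and $B_i$ is irrelevant. Only $A_0$ has other neighbours, which lie on guards. In $\mathcal G_{\overline{\mathbf X}}$, each $C_{jl}$ with $j<l$ is childless and unconditioned, so its parents are irrelevant. Every clause has a true comparison, so every guard is broken.

*Each $B_i$ passes test (3).* A path from $B_i$ is blocked at $A_i$, and $Y$ is irrelevant. For $j<i$, the path cannot pass through $C_{ij}$, by (P2). For $j>i$, the treatment $X_j$ is not an ancestor of any predecessor of $B_i$. The test therefore deletes the edge $C_{ij}\to X_j$, which makes $C_{ij}$ irrelevant.

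All parents of $S$ belong to the set, so Eq. (4) holds. ∎

### C.2. Proof for Theorem 3

Fix $q$, and take a $q$-CNF formula with $N$ variables, where $N$ is large. Logarithms are to base 2. Put $b=\lfloor\log(N/\log^2N)\rfloor$. Divide the variables into $g=\lceil N/b\rceil$ blocks of size $b$, padding the last block. Identify the assignments to a block with $0,\dots,2^b-1$.

Create markers $\mu_0,\dots,\mu_{2^b}$ and one element $u_t$ for each block $t$. Unit clauses impose

$$\mu_0\prec\mu_1\prec\cdots\prec\mu_{2^b},\qquad \mu_0\prec u_t\prec\mu_{2^b}.$$

An order satisfying them assigns to block $t$ the unique value $a$ with $\mu_a\prec u_t\prec\mu_{a+1}$. Every truth assignment arises in this way.

For each original clause, and each assignment $(a_t)$ to the blocks it meets that falsifies it, add the clause

$$\bigvee_t\bigl[(u_t\prec\mu_{a_t})\vee(\mu_{a_t+1}\prec u_t)\bigr],$$

where $t$ ranges over those blocks. This excludes exactly that assignment. The resulting permutation formula $\Phi$ is satisfiable if and only if the original formula is, and it can be built in time $N^{O(q)}$.

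The diagram $\mathcal D_\Phi$ has $n=N^{O(q)}$ and

$$k=g+2^b+2=(1+o(1))\frac{N}{\log N},\qquad d=2k=o(N).$$

Hence $k!\le k^k\le2^{(1+o(1))N}$ and $c^d=2^{o(N)}$. By Lemma 2, an algorithm with the stated running time would solve $q$-SAT in time $O(2^{(1-\varepsilon/2)N})$ for every fixed $q$. This contradicts SETH. ∎

## D. Appendix: Proofs in Section 6

Since the mediators have been deleted, (C1) holds for every set considered here.

### D.1. Proof for Lemma 3

The absence of violations of type (i) is exactly (C2).

Suppose $\mathbf Z$ has no violation under some plan. An arc $X_i\Rightarrow X_j$ with $i\ge j$ would come from a proper open walk from $X_j$ to $\mathbf Y$ with a collider $v$ satisfying $s(v)\ge j$. Cutting this walk at $v$ gives a violation for either side of $v$. So all arcs go from smaller to larger indices, and (C3) holds.

Conversely, let $\mathbf Z$ be valid, and number the treatments in a topological order of $\Gamma(\mathbf Z)$. Suppose some post-treatment $v\in\mathbf Z$ has a violation for both of its possible sides. Joining the two walks at $v$ gives an arc $X_{s(v)}\Rightarrow X_j$ with $j\le s(v)$, a contradiction. So each such $v$ can be given a side with no violation. Sides for nodes outside $\mathbf Z$ are arbitrary. ∎

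### D.2. Proof for Lemma 4

Let $\omega$ be a proper $cl(\mathbf Z)$-open walk from $\mathbf Y$ to $\mathbf X\cup\mathbf T\cup\{S\}$. Its non-colliders lie outside $\mathbf Z$. For each collider, choose a directed path to $\mathbf Z\cup\{S\}$ that avoids $\mathbf X$, stopped at its first node in that set. If the path ends in $\mathbf Z$, we can replace the collider by a detour down the path and back. The detour is $\mathbf Z$-open, and its collider is a descendant of the original one.

Suppose some chosen path ends at $S$, and take the first collider on $\omega$ for which this happens. Making the detours at the earlier colliders and then following this path gives a proper $\mathbf Z$-open walk from $\mathbf Y$ to $S$. This contradicts (C2) for $\mathbf Z$.

So all the paths end in $\mathbf Z$, and the detours turn $\omega$ into a proper $\mathbf Z$-open walk with the same ends. It follows that $cl(\mathbf Z)$ satisfies (C2), and that every arc of $\Gamma(cl(\mathbf Z))$ is an arc of $\Gamma(\mathbf Z)$. ∎

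### D.3. Proof for Lemma 5

Let $\omega$ be a violation for $\mathbf Z$. Its colliders lie in $\mathbf Z^*$, as does its last node if it is of type (ii). Since $\omega$ is not a violation for $\mathbf Z^*$, it has a non-collider $w\in\mathbf Z^*$. So the last non-collider $u$ in $\mathbf R$ exists. We have $u\notin\mathbf Z$ because $\omega$ is $\mathbf Z$-open.

Follow directed edges from $u$ as in (W1). We cannot arrive at a collider, or at a last node in $\mathbf Z\cup\{S\}$, since that would put $u$ in $cl(\mathbf Z)=\mathbf Z$. We cannot arrive in $\mathbf T$, whose nodes have no parents. So the directed path runs back to the first node of $\omega$.

This path contains $w$, because $w$ occurs no later than $u$. Its part from $u$ to $w$ avoids $\mathbf X$, because $\omega$ is proper. Hence $u\in cl(\mathbf Z^*)=\mathbf Z^*$. ∎

### D.4. Proof for Theorem 4

*Correctness of FindSet.* A returned set lies between $\mathbf I$ and $\mathbf R$, and is valid by Lemma 3.

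Conversely, suppose some valid set lies between $\mathbf I$ and $\mathbf R$. By Lemma 4 there is a closed one, $\mathbf Z^*$. By Lemma 3 it has no violation under some plan. For that plan, Lemma 5 shows that line 4 never abandons the search, that $\mathbf Z\subseteq\mathbf Z^*$ throughout, and that $\mathbf Z$ grows in every iteration. So a set is returned.

*Cost of FindSet.* A post-treatment ancestor of $\mathbf Y$ in $\mathbf W$ is not a mediator, so it is an ancestor of a treatment. Thus $\mathbf R$ has at most $d$ post-treatment members, and there are at most $2^d\,k!$ plans.

Each plan takes at most $n$ iterations. An iteration finds a violation, if there is one, with $k+1$ linear-time searches: one from $\mathbf Y$ and one from each set $\{X_1,\dots,X_j\}$. The total cost is $O(2^d\,k!\cdot kn(n+m))$.

*Restriction to ancestral sets.* Let $\mathbf J\supseteq\mathbf H\cup\mathbf T$ be closed under taking ancestors. We claim that if $\mathbf Z$ is valid, so is $\mathbf Z\cap\mathbf J$. By (W1), a $(\mathbf Z\cap\mathbf J)$-open walk with both ends in $\mathbf J$ lies entirely in $\mathbf J$, and is therefore $\mathbf Z$-open. So (C2) and (C3) pass to $\mathbf Z\cap\mathbf J$.

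*Listing.* Order $\mathbf W$ topologically as $w_1,\dots,w_r$, with $\mathbf W\cap\mathbf H=\{w_1,\dots,w_h\}$ first. This is possible because $\mathbf H$ is closed under taking ancestors. Call a pair $(t,\mathbf I)$ *live* if some valid $\mathbf Z\subseteq\mathbf W$ satisfies $\mathbf Z\cap\{w_1,\dots,w_t\}=\mathbf I$.

For $t\ge h$, apply the restriction claim with $\mathbf J=\mathbf H\cup\mathbf T\cup An(\{w_1,\dots,w_t\})$. It shows that a valid set remains valid when intersected with $\{w_1,\dots,w_t\}$. This gives an exact test for liveness:

- If $t\ge h$, the pair is live exactly when $\mathbf I$ is valid, which Thm. 1 tests.
- If $t<h$, the pair is live exactly when FindSet$(\mathbf I,\mathbf I\cup\{w_{t+1},\dots,w_h\})$ succeeds.

Starting from $(0,\emptyset)$, search depth-first the binary tree that includes or excludes each $w_t$ in turn, entering only live pairs. Every live pair has a live leaf below it, and the live leaves are exactly the valid sets. At most $O(n)$ liveness tests occur before the first output, between consecutive outputs, or before halting. The delay is therefore $O(2^d\,k!\cdot k\,n^2(n+m))$. ∎
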